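\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gen}{\operatorname{Gen}}

\title{A Short Proof of the Generalization Bound for Physics-Informed Neural Networks for the Incompressible Navier-Stokes Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andre-Sloan, Kumar, Frangi and Mukherjee stated a bound on the generalization error of depth-2 physics-informed neural networks for the $(d+1)$-dimensional Navier-Stokes equations, with no explicit dependence on width or dimension. We give a short, self-contained proof with slightly smaller numerical constants. It treats the convective term as a neuron with two inputs and the sign of its coefficient as one more input. A single elementary inequality then handles the loss, the activations, the product and the signs. For $d\ge2$ the original statement needs a correction: its weight norms add the $d$ components before taking absolute values, and one-neuron examples show that the bound then fails. We therefore measure each component separately, which changes nothing when $d=1$.
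\end{abstract}

\section{Introduction}

A Physics-Informed Neural Network (PINN) is trained by penalizing the residual of a PDE at finitely many collocation points \citep{raissi}. Its generalization error is the difference between this empirical penalty and its expectation. For linear second-order equations, Rademacher bounds on this error were obtained by \citet{luo} and \citet{hu}. For the Navier-Stokes equations, \citet{deryck} estimated the distance from the network to the true solution.

\citet{source}, henceforth AKFM, gave a norm-based generalization bound for depth-2 networks under the Navier-Stokes PINN loss. Their argument uses five lemmas and repeated appeals to Talagrand's contraction principle. It makes separate estimates for the linear terms, the convective term and the initial condition. We know of no other proof of their bound. \citet{hashimoto} also treat nonlinear equations, but their bounds concern a variational residual and diverge in the limit of pointwise residuals.

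\subsection{Summary of Results}

\begin{theorem*}[{\bf Informal Statement of Theorem~\ref{thm:main}}]
For weight-bounded depth-2 networks with $N_r$ interior and $N_0$ initial collocation points, the empirical and population Navier-Stokes risks satisfy
\[
\E\sup_{W}\big(\hat R(W)-R(W)\big)\le \frac{C_r}{\sqrt{N_r}}+\frac{C_0}{\sqrt{N_0}}.
\]
The constants are at most those given by the formulas of AKFM, when the weight norms are computed for each component of the equation and then added.
\end{theorem*}

The proof estimates one kind of object, a Lipschitz function of finitely many linear forms. Every term of the residual, and the network itself, is a linear combination of such objects. No separate lemma for absolute values or products is needed, and no result is imported, not even the contraction principle.

The proviso about weight norms matters. For $d=1$, Theorem~\ref{thm:main} implies Theorem~1 of AKFM exactly as printed. \emph{For $d\ge2$ the printed statement is false}, even up to a constant factor, because its norms let different components cancel (Proposition~\ref{prop:false}). Theorem~\ref{thm:main} corrects these norms and keeps the assumptions on the network, activation, loss and data. One may instead just insert absolute values into the two offending sums, so that the components share a common budget. Proposition~\ref{prop:shared} proves that version too, within a factor of $6$. The proof of Theorem~\ref{thm:main} uses neither proposition.

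\subsubsection{Organization}

Section~\ref{sec:related} credits the methods we build on. Sections~\ref{sec:setup} and~\ref{sec:main} contain the setup and the statement. Section~\ref{sec:proof} derives the theorem from two lemmas, which are proved in Section~\ref{sec:lemmas}. Section~\ref{sec:weights} examines the weight constraints, and Section~\ref{sec:conclusion} concludes.

\subsection{Earlier Work on Rademacher Complexity and Contraction}\label{sec:related}

Symmetrization, and the reduction of a depth-2 network to one neuron through a convex hull, are standard \citep{bartlett}. The scalar contraction principle is found in \citet{ledoux}. \citet{meir} gave a short proof that treats one sample point at a time, and \citet{maurer} extended it to vector-valued classes.

Our Lemma~\ref{lem:compare} is proved by Maurer's argument, with Khintchine's inequality replaced by the trivial bound $\max_j|x_j|\le\E|\sum_j\epsilon_jx_j|$. Quoting his theorem would cost a factor $\sqrt2$, too much to recover the constants of AKFM. Contraction in the maximum norm with many coordinates is studied by \citet{foster}. The simplification offered here lies in the way the comparison is applied in Lemma~\ref{lem:neuron}.

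\section{Mathematical Setup}\label{sec:setup}

Throughout, $\|\cdot\|$ is the Euclidean norm and $\ell:\R\to[0,\infty)$ is any $\delta$-Lipschitz loss. AKFM use the Huber loss, which equals $x^2/2$ for $|x|\le\delta$ and $\delta|x|-\delta^2/2$ otherwise.

\subsection{PINN Loss for \texorpdfstring{$(d+1)$}{(d+1)}-Navier-Stokes}

The equations for the velocity $u$ and pressure $P$, with viscosity $\nu>0$, are
\[
\partial_tu+(u\cdot\nabla)u+\nabla P=\nu\nabla^2u,\qquad \nabla\cdot u=0,\qquad u(x,0)=f_0(x).
\]

\begin{definition}[{\bf Neural Network}]
Fix outer weights $A_1=(a_{kq})\in\R^{d\times p}$ and $a_2=(b_q)\in\R^p$. The trainable matrix $W\in\R^{p\times(d+1)}$ has rows $w_q=(w_{q1},\dots,w_{qd},w_{qt})$. For $z=(x,t)\in[0,1]^{d+1}$, put
\[
u_k(z)=\sum_{q=1}^pa_{kq}\,\sigma(\ip{w_q}{z}),\qquad P(z)=\sum_{q=1}^pb_q\,\sigma(\ip{w_q}{z}).
\]
\end{definition}

\begin{definition}[{\bf Collocation Points}]
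We draw two independent i.i.d.\ samples in $[0,1]^{d+1}$: interior points $z_{ri}$ for $i\le N_r$, and initial points $z_{0i}=(x_{0i},0)$ for $i\le N_0$. They satisfy $\E\|z_{ri}\|^2\le C_z^2$ and $\E\|z_{0i}\|^2\le C_{z_0}^2$.
\end{definition}

\begin{definition}[{\bf Risk and Generalization Error}]
Let $r_k=\partial_tu_k+(u\cdot\nabla)u_k+\partial_{x_k}P-\nu\nabla^2u_k$. For $\lambda_0,\lambda_1>0$, put
\begin{gather*}
\ell_{res}=\sum_{k=1}^d\ell(r_k)+\lambda_0\,\ell(\nabla\cdot u),\qquad
\ell_0=\lambda_1\sum_{k=1}^d\ell(u_k-f_{0,k}),\\
\hat R(W)=\frac1{N_r}\sum_{i=1}^{N_r}\ell_{res}(z_{ri})+\frac1{N_0}\sum_{i=1}^{N_0}\ell_0(z_{0i}).
\end{gather*}
The population risk $R(W)=\E\hat R(W)$ is understood to be finite. For a nonempty set $\gC$ of matrices, let $\Gen(\gC)=\E\sup_{W\in\gC}\big(\hat R(W)-R(W)\big)$.
\end{definition}

\begin{definition}[{\bf Class of Weights}]\label{def:weights}
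Let $\gC$ be any nonempty set of matrices whose rows satisfy $\|w_q\|\le B_w$. With $k,m\in\{1,\dots,d\}$ and $q,q'\in\{1,\dots,p\}$, the sizes of the time, convective, pressure and viscous terms of $r_k$ are
\[
\beta_{1k}=\sum_q|a_{kq}w_{qt}|,\quad
\beta_{2k}=\sum_{m,q,q'}|a_{kq}w_{qm}a_{mq'}|,\quad
\beta_{3k}=\sum_q|b_qw_{qk}|,\quad
\beta_{4k}=\sum_{m,q}|a_{kq}|w_{qm}^2.
\]
Let $B_{f_1},\dots,B_{f_5},B_a$ be constants such that
\begin{gather}
\sum_{k}\sup_{W\in\gC}\beta_{sk}\le B_{f_s}\qquad(s=1,2,3,4),\label{eq:budget}\\
\sup_{W\in\gC}\sum_q\Big|\sum_ma_{mq}w_{qm}\Big|\le B_{f_5},\qquad \sum_k\sum_q|a_{kq}|\le B_a.\label{eq:budget2}
\end{gather}
\end{definition}

AKFM define $B_w$ and $B_{f_5}$ in the same way. In the other five conditions they move the sum over $k$ inside the absolute values, replacing $a_{kq}$ by $\sum_ka_{kq}$ and $w_{qk}$ by $\sum_kw_{qk}$. We call their version the \emph{signed constraints}. The two versions coincide for $d=1$.

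\section{Main Result on Generalization Error for \texorpdfstring{$(d+1)$}{(d+1)}-Navier-Stokes}\label{sec:main}

\begin{theorem}[{\bf Generalization Bound}]\label{thm:main}
Let $\sigma$ be twice differentiable, with $|\sigma|\le B_\sigma$ and $|\sigma'|\le B_{\sigma'}$. Let $\sigma,\sigma',\sigma''$ have Lipschitz constants $L_\sigma,L_{\sigma'},L_{\sigma''}$ and values $c_0,c_1,c_2$ at $0$. Then, for $\gC$ as in Definition~\ref{def:weights},
\begin{equation}\label{eq:main}
\Gen(\gC)\le\frac{2\delta\,(B_wC_zC_1+C_2)}{\sqrt{N_r}}+\frac{2\lambda_1\delta B_a\,(2B_wC_{z_0}L_\sigma+|c_0|)}{\sqrt{N_0}},
\end{equation}
where
\begin{align*}
C_1&=2(B_{f_1}+B_{f_3}+\lambda_0B_{f_5})L_{\sigma'}+2\nu B_{f_4}L_{\sigma''}+3B_{f_2}(B_\sigma L_{\sigma'}+B_{\sigma'}L_\sigma),\\
C_2&=(B_{f_1}+B_{f_3}+\lambda_0B_{f_5})|c_1|+\nu B_{f_4}|c_2|+B_{f_2}|c_0c_1|.
\end{align*}
\end{theorem}

\begin{remark}
The formula of AKFM has $4B_{f_2}$ in place of $3B_{f_2}$ in $C_1$, an extra summand $2B_{f_2}B_{\sigma'}|c_0|$ in $C_2$, and $2|c_0|$ in place of $|c_0|$ in the last term of \eqref{eq:main}. It is otherwise identical, so it follows from \eqref{eq:main}, as do the resulting sample complexity estimates.
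\end{remark}

\section{Generalization Bound for the Navier-Stokes PDE (Theorem~\ref{thm:main})}\label{sec:proof}

\subsection{An Outline of the Proof Technique}

Let $z_1,\dots,z_n$ be i.i.d.\ with $\E\|z_i\|^2\le C^2$, and let the $\epsilon_i$ be independent uniform signs. For a class $\gG$ of real functions, put
\[
\rho(\gG)=\frac1{\sqrt n}\,\E\sup_{g\in\gG}\sum_{i=1}^n\epsilon_ig(z_i).
\]
Directly from the definition, $\rho$ is monotone, is unchanged by taking convex hulls, and satisfies $\rho(\gG+\gG')\le\rho(\gG)+\rho(\gG')$ and $\rho(c\,\gG)=|c|\rho(\gG)$. If $(z_i')$ is an independent copy of the sample, then Jensen's inequality and the symmetry between $z_i$ and $z_i'$ give
\begin{equation}\label{eq:sym}
\E\sup_{g\in\gG}\frac1n\sum_i\big(g(z_i)-\E g\big)\le\E\sup_{g\in\gG}\frac1n\sum_i\epsilon_i\big(g(z_i)-g(z_i')\big)\le\frac{2\rho(\gG)}{\sqrt n}.
\end{equation}

The first lemma compares classes through their increments. We write $\rho\{h_\theta\}$ for the value of $\rho$ on the class traced out by $h_\theta$ as the parameter varies.

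\begin{lemma}\label{lem:compare}
Let $h_\theta,g^1_\theta,\dots,g^J_\theta$ be real functions of $z$, bounded in $\theta$ for each $z$. Suppose that
\[
|h_\theta(z)-h_{\theta'}(z)|\le\max_j|g^j_\theta(z)-g^j_{\theta'}(z)|\qquad\text{for all }\theta,\theta',z.
\]
Then $\rho\{h_\theta\}\le\sum_j\rho\{g^j_\theta\}$.
\end{lemma}

For $\Phi:\R^J\to\R$, a \emph{$\Phi$-neuron} is a function $z\mapsto\Phi(\ip{v_1}{z},\dots,\ip{v_J}{z})$ with all $\|v_j\|\le B_w$. Let $\gH(\Phi)$ be the convex hull of the $\Phi$-neurons and their negatives. A linear combination of $\Phi$-neurons whose coefficients have absolute sum at most $B$ lies in $B\,\gH(\Phi)$.

\begin{lemma}\label{lem:neuron}
If $\Phi:\R^J\to\R$ is $L$-Lipschitz in the maximum norm, then
\[
\rho(\gH(\Phi))\le\kappa(\Phi):=(J+1)LB_wC+|\Phi(0)|.
\]
\end{lemma}

Lemma~\ref{lem:compare} removes the loss, and Lemma~\ref{lem:neuron} bounds everything that remains.

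\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The parameter is $W\in\gC$, and subscripts $r$ and $0$ on $\rho$ and $\kappa$ indicate the sample used. Apply \eqref{eq:sym} to each summand of $\ell_{res}$ and $\ell_0$. As $W$ varies, the increments of $\ell(r_k)$, $\ell(\nabla\cdot u)$ and $\ell(u_k-f_{0,k})$ are bounded by those of $\delta r_k$, $\delta\,\nabla\cdot u$ and $\delta u_k$. Lemma~\ref{lem:compare} with $J=1$ therefore gives
\begin{equation}\label{eq:reduce}
\Gen(\gC)\le\frac{2\delta}{\sqrt{N_r}}\Big(\sum_k\rho_r\{r_k\}+\lambda_0\,\rho_r\{\nabla\cdot u\}\Big)+\frac{2\lambda_1\delta}{\sqrt{N_0}}\sum_k\rho_0\{u_k\}.
\end{equation}

Let $\Psi(y,y')=\sigma'(y)\sigma(y')$. This function is $(B_\sigma L_{\sigma'}+B_{\sigma'}L_\sigma)$-Lipschitz in the maximum norm, and $\Psi(0)=c_0c_1$. With $y_q=\ip{w_q}{z}$, the chain rule gives
\begin{equation}\label{eq:expand}
r_k=\sum_q(a_{kq}w_{qt}+b_qw_{qk})\,\sigma'(y_q)-\nu\sum_{m,q}a_{kq}w_{qm}^2\,\sigma''(y_q)+\sum_{m,q,q'}a_{kq}w_{qm}a_{mq'}\,\Psi(y_q,y_{q'}).
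\end{equation}
Also $\nabla\cdot u=\sum_q\big(\sum_ma_{mq}w_{qm}\big)\sigma'(y_q)$ and $u_k=\sum_qa_{kq}\sigma(y_q)$. These are linear combinations of neurons, and \eqref{eq:budget}--\eqref{eq:budget2} bound the absolute sums of their coefficients. By Lemma~\ref{lem:neuron},
\begin{gather*}
\sum_k\rho_r\{r_k\}\le(B_{f_1}+B_{f_3})\,\kappa_r(\sigma')+\nu B_{f_4}\,\kappa_r(\sigma'')+B_{f_2}\,\kappa_r(\Psi),\\
\rho_r\{\nabla\cdot u\}\le B_{f_5}\,\kappa_r(\sigma'),\qquad \sum_k\rho_0\{u_k\}\le B_a\,\kappa_0(\sigma).
\end{gather*}
The factor $J+1$ in $\kappa$ is $2$ for $\sigma,\sigma',\sigma''$ and $3$ for $\Psi$. Substituting into \eqref{eq:reduce} yields \eqref{eq:main}.
\end{proof}

\section{Lemmas Towards the Generalization Bound}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:compare}}

\begin{proof}
Condition on the sample. With new independent signs $\epsilon_{ij}$, put $X_i(\theta)=\epsilon_ih_\theta(z_i)$ and $Y_i(\theta)=\sum_j\epsilon_{ij}g^j_\theta(z_i)$. For real numbers $x_j$ and $S=\sum_j\epsilon_{ij}x_j$, we have $|x_j|=|\E[\epsilon_{ij}S]|\le\E|S|$. The hypothesis thus implies
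\begin{equation}\label{eq:incr}
|X_i(\theta)-X_i(\theta')|\le\E|Y_i(\theta)-Y_i(\theta')|.
\end{equation}
Let $T$ be a fixed bounded function of $\theta$, and let $Z$ be $X_i$ or $Y_i$. Since $Z$ and $-Z$ have the same law,
\[
2\,\E\sup(T+Z)=\E\big[\sup(T+Z)+\sup(T-Z)\big]=\E\sup_{\theta,\theta'}\big(T(\theta)+T(\theta')+|Z(\theta)-Z(\theta')|\big).
\]
The absolute value may be inserted because $\theta$ and $\theta'$ can be exchanged. By \eqref{eq:incr} and $\sup\E\le\E\sup$, it follows that $\E\sup(T+X_i)\le\E\sup(T+Y_i)$. Use this for $i=1,\dots,n$, conditionally on $T=\sum_{l<i}Y_l+\sum_{l>i}X_l$, to obtain
\[
\E\sup\sum_iX_i\le\E\sup\sum_iY_i\le\sum_j\E\sup_\theta\sum_i\epsilon_{ij}g^j_\theta(z_i).
\]
Now average over the sample and divide by $\sqrt n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:neuron}}

\begin{proof}
As $\rho$ is unchanged by convex hulls, it suffices to consider $h_\theta(z)=\xi\,\Phi(\ip{v_1}{z},\dots,\ip{v_J}{z})$, where $\theta=(\xi,v_1,\dots,v_J)$ and $\xi=\pm1$. These functions satisfy $|h_\theta(z)|\le M_\Phi(z):=|\Phi(0)|+LB_w\|z\|$. Compare them with the $J+1$ functions
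\[
g^j_\theta(z)=L\ip{v_j}{z}\quad(1\le j\le J),\qquad g^0_\theta(z)=\xi M_\Phi(z).
\]
If $\xi=\xi'$, the hypothesis of Lemma~\ref{lem:compare} is the Lipschitz property of $\Phi$. If $\xi\ne\xi'$, it holds because $|h_\theta-h_{\theta'}|\le2M_\Phi=|g^0_\theta-g^0_{\theta'}|$. Hence
\[
\rho\{h_\theta\}\le\frac{JLB_w}{\sqrt n}\,\E\Big\|\sum_i\epsilon_iz_i\Big\|+\frac1{\sqrt n}\,\E\Big|\sum_i\epsilon_iM_\Phi(z_i)\Big|\le JLB_wC+(\E M_\Phi^2)^{1/2},
\]
by Cauchy--Schwarz and the orthogonality of the signs. Finally, $(\E M_\Phi^2)^{1/2}\le|\Phi(0)|+LB_wC$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{A Study of the Weight Constraints}\label{sec:weights}

\subsection{The Signed Constraints Do Not Suffice}

The proof in AKFM passes by contraction from $\sum_k\ell(r_k)$ to $\delta\sum_kr_k$. The second sum can vanish while the first fluctuates, and this affects the statement itself.

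\begin{proposition}\label{prop:false}
Fix $d\ge2$, the sample sizes, and $\nu,\delta,\lambda_0,\lambda_1>0$. Under the signed constraints, the bound in Theorem~1 of AKFM can be arbitrarily small while $\Gen(\gC)$ stays bounded away from zero.
\end{proposition}

\begin{proof}
Take $p=1$, $\sigma=\tanh$, $f_0=0$, the Huber loss and uniform collocation points. For $0<\eta\le1$, set $B_a$ and all five $B_{f_s}$ equal to $3\eta$, and let $\gC$ be the class defined by the signed constraints. Consider either of the following choices:
\begin{align*}
\text{(a)}\quad&A_1=(1+\eta,-1,0,\dots,0)^\top, &&a_2=0, &&w^*=(1,1,0,\dots,0);\\
\text{(b)}\quad&A_1=(\eta,0,\dots,0)^\top, &&a_2=1, &&w^*=(1,-1,0,\dots,0).
\end{align*}
In both cases the entries of $A_1$ sum to $\eta$. The first and fourth constraints force $|w_{1t}|\le3$ and $\sum_mw_{1m}^2\le3$. So $B_w=\sqrt{12}$ is admissible, and the claimed bound is $O(\eta)$.

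At $w^*$ the five constrained quantities are $(0,\eta(2+\eta),0,2\eta,\eta)$ in case (a) and $(0,\eta^2,0,2\eta,\eta)$ in case (b). Thus $\gC$ contains $w^*$. It also contains $0$, where the losses vanish. Hence $\Gen(\gC)\ge\E(Z_\eta)_+$, where $Z_\eta=\hat R(w^*)-R(w^*)$.

At $\eta=0$, the loss $\ell_{res}$ of $w^*$ is $2\ell(2\nu\sigma''(x_1+x_2))$ in case (a) and $2\ell(\sigma'(x_1-x_2))$ in case (b). Both functions are continuous and nonconstant, so $Z_0$ has mean zero and positive variance. By bounded convergence, $\E(Z_\eta)_+\to\E(Z_0)_+>0$ as $\eta\to0$.
\end{proof}

Case (a) exploits the sum $\sum_ka_{kq}$ and case (b) the sum $\sum_kw_{qk}$, so both sums need correcting.

\subsection{A Budget Shared Between the Components}

Replacing those two sums by $\sum_k|a_{kq}|$ and $\sum_k|w_{qk}|$ turns the signed constraints into \eqref{eq:budget2} together with
\begin{equation}\label{eq:shared}
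\sup_{W\in\gC}\sum_k\beta_{sk}\le B_{f_s}\qquad(s=1,2,3,4).
\end{equation}
This implies \eqref{eq:budget} with $dB_{f_s}$ in place of $B_{f_s}$. For the Huber loss, the factor $d$ can be replaced by an absolute constant.

\begin{proposition}\label{prop:shared}
For the Huber loss, Theorem~\ref{thm:main} holds with \eqref{eq:shared} in place of \eqref{eq:budget}, provided the first term of \eqref{eq:main} is multiplied by $6$.
\end{proposition}

\begin{proof}
Only the momentum terms are affected, so we work with the interior sample. Put $(\Phi_1,\Phi_2,\Phi_3)=(\sigma',\sigma'',\Psi)$ and $(\gamma_1,\gamma_2,\gamma_3)=(B_{f_1}+B_{f_3},\,\nu B_{f_4},\,B_{f_2})$. Define
\[
\gK=\sum_j\gamma_j\gH(\Phi_j),\qquad M=\sum_j\gamma_jM_{\Phi_j},\qquad Q=\sum_j\gamma_j\kappa(\Phi_j).
\]
Lemma~\ref{lem:neuron} and its proof give $\rho(\gK)\le Q$, $(\E M^2)^{1/2}\le Q$, and $|g|\le M$ for $g\in\gK$. By \eqref{eq:sym}, it suffices to show that $\rho\{\sum_k\ell(r_k)\}\le6\delta Q$.

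Fix $W$. By \eqref{eq:expand} and \eqref{eq:shared}, $r_k\in\sum_j\mu_{jk}\gamma_j\gH(\Phi_j)$ for some $\mu_{jk}\ge0$ with $\sum_k\mu_{jk}\le1$. Setting $\mu_k=\sum_j\mu_{jk}$, we get $r_k=\mu_kg_k$ with $g_k\in\gK$ and $\sum_k\mu_k\le3$. The Huber loss is $\ell(x)=\int_0^\delta(|x|-s)_+\,ds$, so
\[
\sum_k\ell(r_k)=\sum_{k:\,\mu_k>0}\mu_k\int_0^\delta\big(|g_k|-s/\mu_k\big)_+\,ds.
\]
This is a mixture, of total mass at most $3\delta$, of members of $\gG=\{(|g|-\tau)_+:g\in\gK,\ \tau\ge0\}$. Since $0\in\gG$, it follows that $\rho\{\sum_k\ell(r_k)\}\le3\delta\rho(\gG)$. Moreover $(|g|-\tau)_+=(|g|-\min(\tau,M))_+$. Removing the positive part and then the absolute value by Lemma~\ref{lem:compare} gives
\[
\rho(\gG)\le\rho(\gK)+\rho\{\min(\tau,M):\tau\ge0\}.
\]

To bound the last term, condition on the sample and order it so that $M(z_i)$ is nondecreasing. Then $\min(\tau,M(z_i))=\pi_iM(z_i)$ with $1\ge\pi_1\ge\dots\ge\pi_n\ge0$. Let $S_l=\sum_{i\le l}\epsilon_iM(z_i)$. Summation by parts gives $\sum_i\epsilon_i\pi_iM(z_i)\le\max_{0\le l\le n}S_l$.

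L\'evy's inequality for partial sums of independent symmetric variables states that $\Pr(\max_lS_l\ge x)\le2\Pr(S_n\ge x)$ for $x>0$ \citep{levy}. Integrating gives $\E\max_lS_l\le\E|S_n|$. The last term is therefore at most $(\E M^2)^{1/2}\le Q$, and $\rho(\gG)\le2Q$, as required.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Once the weight norms exclude cancellation between components, the bound of AKFM follows from one comparison inequality and the chain rule. The nonlinearity only raises the number of inputs of a neuron from one to two. Lemma~\ref{lem:neuron} covers any finite product of bounded Lipschitz factors. The same proof therefore applies to every constant-coefficient PDE that is polynomial in the unknowns and their derivatives, when the derivatives of $\sigma$ involved are bounded and Lipschitz. We have not determined whether the factor $6$ in Proposition~\ref{prop:shared} can be removed.

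\end{document}
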